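# Greedy Frank-Wolfe Exemplar Selection Has an Undecidable Stopping Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe Sparse Representation (FWSR) selects exemplars by running the Frank-Wolfe algorithm on a group lasso ball until $k$ data points are in use. We ask whether the radius of the ball can be chosen so that this happens, and how long it takes. When $k$ is at most the rank of the data, every large radius works, and for isotropic data with $k\ll d\ll n$ the number of iterations is $(1+o(1))k$. Above the rank, the question is undecidable. This holds with $k$ fixed, for a fixed number of rational unit vectors in $\mathbb R^8$, in the range of radii where FWSR converges linearly. The proof makes the algorithm simulate a universal counter machine. It also shows that ordinary Frank-Wolfe, minimizing $\|y\|^2$ over one fixed polytope, can carry out arbitrary computations.

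## 1 Introduction

### 1.1 Overview

Exemplar selection replaces a data set by a few of its own points. Cheng, Askari, Ramchandran and El Ghaoui [1] introduced FWSR for this task. Its speed comes from its stopping rule: it quits once the iterate has $k$ nonzero rows. They write $k^\dagger$ for the number of iterations this takes, and report that $k^\dagger\approx k$ in experiments.

An iteration may, however, return to a point that was already chosen, so a run may reach its convergence tolerance with fewer than $k$ exemplars. The obvious remedy is to enlarge the radius $\beta$ of the constraint. This leads to our question.

*Given the data and $k$, is there a radius at which FWSR returns $k$ exemplars, and how large can $k^\dagger$ be?*

### 1.2 Paper contribution

Our results are the following.

1. For $k\le\operatorname{rank}A$, we bound $k^\dagger$ by the spectrum of the data, which proves $k^\dagger\approx k$ in the isotropic case.
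2. For general $k$, the existence of a successful radius is undecidable. No computable function of the data bounds the radius or the number of iterations needed.
3. For the standard Frank-Wolfe algorithm on a fixed polytope, it is undecidable whether a given vertex is ever selected.

## 2 Related Literature

Group lasso self-representation is due to Elhamifar, Sapiro and Vidal [2]. Linear convergence of FWSR for $\beta>n$ is proved in [1], and related results for interior solutions appear in [3, 4]. These control the objective value, but not the number of distinct points selected. Cherfaoui et al. [5] show that Frank-Wolfe selects only correct atoms for a sparse signal in an incoherent dictionary.

Locatello et al. [6] show that Frank-Wolfe steps approach matching pursuit steps as the domain is inflated. We use a version of their observation. The closest earlier result on the complexity of these trajectories is that of Davis, Mallat and Avellaneda [7], who showed that the renormalized residual of matching pursuit can be chaotic. Chaos does not by itself make any question about a rational input undecidable.

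The idea of embedding computations in the run of an optimization method comes from work on the simplex method [8, 9], $k$-means [10] and online gradient descent [11]. Those papers prove NP- or PSPACE-hardness on instances of growing size. Since Lloyd's method is a Frank-Wolfe method for a concave objective [12], the result of [10] can be read as hardness for nonconvex Frank-Wolfe. We obtain undecidability, for convex quadratics in fixed dimension. We know of no earlier undecidability result for Frank-Wolfe or matching pursuit.

Piecewise affine maps can simulate Turing machines [13, 14], and storing a counter as a power of a fixed ratio is a standard device in that area. Our task is to realize such a simulation by orthogonal projections, ordered only by the greedy rule, and to make it survive the nonlinear terms of Frank-Wolfe.

## 3 Problem Formulation

### 3.1 Notation

The data matrix $A\in\mathbb R^{d\times n}$ has columns $a_j$ and rank $r$. The eigenvalues of $K=A^\top A$ are $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\mathbf e_j$ for a standard basis vector, and $\circ$ for the entrywise product. The *score* of a vector $a$ against a residual $R$ is $\|R^\top a\|$. All arithmetic is exact.

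### 3.2 Objective

FWSR centers the data and appends a row $\eta\mathbf 1^\top$. With $A$ denoting the result, it is applied to

$$\min_X\ \|AX-A\|^2\quad\text{subject to}\quad\sum_{i=1}^n\|X^\top\mathbf e_i\|\le\beta .$$

Our hard instances are already centered and use $\eta=0$, as in Experiment 2 of [1]. Preprocessing therefore has no effect on them.

## 4 Contributions

### 4.1 Algorithm Description

We restate Algorithm 1 of [1] in terms of the residual $R_t=A-AX_t$. It starts at $X_0=0$ and has a built-in tolerance $\delta>0$. Iteration $t$ has three steps.

1. Choose a column $a_j$ of largest score $s_t=\|R_t^\top a_j\|$, and put $v_t=R_t^\top a_j/s_t$.
2. Put $D_t=\beta\mathbf e_jv_t^\top-X_t$ and $G_t=\langle R_t,AD_t\rangle$. Exit if $2G_t<\delta$.
3. Put $X_{t+1}=X_t+\gamma_tD_t$, where $\gamma_t=\min\{1,G_t/\|AD_t\|^2\}$.

A zero residual also causes an exit. The run *succeeds* if it reaches an iterate $X_t$ with $k$ nonzero rows. It then stops, and $k^\dagger=t$. Our results hold however ties are broken.

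### 4.2 Stopping Time up to the Rank

**Theorem 1.** *Suppose that $\|a_j\|\le1$ for all $j$ and that $k\le r$. Let $\Delta=\frac1n\sum_{i\ge k}\lambda_i^2$. If $\beta\ge\sqrt{nr}+\delta/(2\sqrt\Delta)$, then FWSR succeeds and*

$$k\le k^\dagger\le1+\left(\frac{\beta+2\sqrt n}{\beta-\sqrt{nr}}\right)^2\frac{\sum_{i<k}\lambda_i}{\Delta}.$$

The proof is in Appendix A.

**Remark 1.** For unit columns with $AA^\top=(n/d)I$, the last fraction is $(k-1)d/(d-k+1)$. With $\beta$ proportional to $n$, as in [1], we get $k^\dagger=(1+o(1))k$ when $k/d\to0$ and $d/n\to0$. If $k(k-1)<d$, then $k^\dagger=k$ for all large $\beta$.

### 4.3 Stopping Time beyond the Rank

We use a theorem of Minsky [15, Chapter 14]. There is a deterministic two-counter machine $\mathcal M$ for which it is undecidable, given $c\in\mathbb N$, whether $\mathcal M$ halts when started with counters $(c,0)$.

**Theorem 2.** *Fix $\delta>0$ and $\eta=0$. There are integers $n,k$ and a computable sequence of matrices $A_c\in\mathbb Q^{8\times n}$, each with unit columns summing to zero, such that:*

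*(a) If $\mathcal M$ halts on $c$, then FWSR succeeds on $A_c$ for all sufficiently large $\beta$.*

*(b) If FWSR succeeds on $A_c$ for some $\beta>n$, then $\mathcal M$ halts on $c$. Its running time is at most $k^\dagger/16$, and is $O(\log\beta)$ uniformly in $c$.*

*Hence it is undecidable whether some radius $\beta>n$ succeeds. On instances where one does, no computable function of the data bounds the radius or the number of iterations needed.*

The same construction applies to the textbook algorithm, with a fixed domain and no tolerance.

**Theorem 3.** *There are a centrally symmetric polytope $\mathcal P\subset\mathbb R^8$, with nonempty interior and rational unit vertices, and a vertex $p$ for which the following problem is undecidable. Given a rational $y_0\in\mathcal P$, does Frank-Wolfe with exact line search, minimizing $\|y\|^2$ over $\mathcal P$ from $y_0$, ever select $p$? The same holds for matching pursuit with the vertices, up to sign, as its dictionary.*

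Both proofs are in Appendix B. Four coordinates of the residual hold a reference scale, two counters and the machine state. Eight projections multiply these coordinates by a prescribed diagonal matrix, and we place the data so that the greedy rule performs the projections in the right order. Repeated data points first reduce the matrix residual to approximately rank one. The remaining errors are too small to alter a selection before the tolerance ends the run.

**Remark 2.** The restriction $\beta>n$ can be removed by rescaling. Multiply $A_c$ by a rational $0<\rho\le1$ with $2n^{3/2}\rho^2<\delta$. This is equivalent to raising the tolerance to $\delta/\rho^2$. Every run with $\beta\le n$ now exits at once. Part (b) persists because runs only get shorter, and the proof of (a) works for any tolerance.

**Remark 3.** A single run with $\beta>n$ and $\delta>0$ is finite. Theorem 2 concerns the choice of radius: after any number of failed runs, no general procedure can tell whether a larger radius will help.

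## 5 Conclusion

The stopping rule of FWSR has a simple spectral guarantee up to the rank of the data, and no computable guarantee in general. Our instances are worst-case constructions and rely on exact arithmetic. We do not know whether undecidability begins at $k=r+1$, or whether it holds for FWSR with $\delta=0$ at a single prescribed radius.

# Supplementary material

## Appendix A: Stopping Time Proof

### A.1 Prerequisites

**Lemma 1.** *Suppose that all columns have norm at most $1$, that $\beta>\sqrt{nr}$, and that $R_t\ne0$. Then*

$$\|AD_t\|\le\beta+2\sqrt n,\qquad G_t\ge(\beta-\sqrt{nr})s_t+\|R_t\|^2,\qquad0<\gamma_t<1 .$$

*If the selected column $a$ is a unit vector, then*

$$\|R_{t+1}-(I-aa^\top)R_t\|\le\frac{2\sqrt n}{\beta}\|R_t\|.\tag{1}$$

*Proof.* Line search does not increase the objective. So $\|R_t\|\le\|A\|\le\sqrt n$ and $\|AX_t\|\le2\sqrt n$, which gives the first bound.

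The matrix $A^\top R_t$ has rank at most $r$ and rows of norm at most $s_t$. Its trace is therefore at most $\sqrt{nr}\,s_t$. The second bound follows from
$$G_t=\beta s_t-\operatorname{tr}(A^\top R_t)+\|R_t\|^2 .$$

The columns of $R_t$ lie in the range of $A$, so $s_t>0$ and $G_t>\|R_t\|^2$. Hence $G_t^2\le\|R_t\|^2\|AD_t\|^2<G_t\|AD_t\|^2$, which gives $0<\gamma_t<1$.

Thus $R_{t+1}$ is $R_t$ with its component along $av_t^\top-AX_t/\beta$ removed. Likewise, $(I-aa^\top)R_t$ is $R_t$ with its component along the unit matrix $av_t^\top$ removed. The orthogonal projectors onto two lines differ in operator norm by the sine of their angle. Here that sine is at most $\|AX_t\|/\beta$. ∎

### A.2 Main Proof

Suppose that $X_t$ has fewer than $k$ nonzero rows. Its rank is then less than $k$, and the Eckart–Young theorem gives

$$ns_t^2\ge\|K-KX_t\|^2\ge n\Delta,\qquad\|R_t\|^2\ge\sum_{i\ge k}\lambda_i>0 .$$

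By Lemma 1, $2G_t\ge\delta$, so the run does not exit. The iteration lowers the objective by

$$\frac{G_t^2}{\|AD_t\|^2}\ge\left(\frac{\beta-\sqrt{nr}}{\beta+2\sqrt n}\right)^2\Delta .$$

If $X_0,\dots,X_t$ all have fewer than $k$ nonzero rows, the first $t$ decreases sum to at most $\sum_{i<k}\lambda_i$. This proves success and the upper bound on $k^\dagger$. The lower bound holds because an iteration adds at most one row. ∎

## Appendix B: Undecidability Proofs

### B.1 Prerequisites

#### B.1.1 The machine as diagonal matrices

Each transition of $\mathcal M$ changes at most one counter, by $\pm1$, and counters stay nonnegative. A non-halting state either has one outgoing transition or tests a counter. A test has a zero branch and a positive branch. By inserting idle states, we ensure that there are no self-loops and that no two transitions join the same unordered pair of states.

Let $T$ be the number of transitions, and set
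$$k=32T+8 .$$
Append to the halting state a path of $k$ idle transitions, called the *tail*. Name all states by distinct odd primes.

Let $\xi,\epsilon>0$ be small rationals, chosen later. Put

$$\sigma(t)=\frac{2t}{1+t^2},\qquad\chi(t)=\frac{1-t^2}{1+t^2},\qquad\phi(\tau)=\sigma(\epsilon\tau)^2,\qquad\mu=\frac{\phi(1)}{\phi(2)} .$$

Then $\sigma^2+\chi^2=1$, and $\mu\to1/4$ as $\epsilon\to0$. A positive vector $x=(x_0,x_1,x_2,x_3)$ *encodes* state $q$ with counters $c_1,c_2$ if

$$\frac x{x_0}=\Big(1,\ b_1\xi\mu^{c_1},\ b_2\xi\mu^{c_2},\ b_3\frac{\phi(q)}{\phi(1)}\Big)\quad\text{with all }|b_i-1|\le\epsilon .$$

For a transition $q\to q'$, choose $\alpha_0,\alpha_1,\alpha_2\in\{1,2\}$ so that counter $i$ changes by $\alpha_0-\alpha_i$. Split the transition at a new middle node into two *arcs*, with rate vectors

$$\tau_e=(\alpha_0,\alpha_1,\alpha_2,q')\ \text{ for the first},\qquad\tau_e=(q,q,q,\alpha_0)\ \text{ for the second}.$$

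An arc $e$ acts by $M_e=\operatorname{diag}\phi(\tau_e)$. The first arc multiplies $x_i/x_0$ by $\mu^{\alpha_0-\alpha_i}$ for $i=1,2$, and the second leaves these ratios unchanged. Together they multiply $x_3/x_0$ by $\phi(q')/\phi(q)$. So the two arcs turn an encoding of a configuration into an encoding of its successor, with the same $b_i$.

Start from an encoding of an initial configuration and apply the arcs that the machine traverses. We call the resulting vector $x$ *current at $e$* if $e$ is the next arc.

As $\epsilon\to0$, the ratio $x_3/x_0$ at a node $\nu$ tends to a number $p_\nu$. It equals $q^2$ at state $q$ and $(qq'/\alpha_0)^2$ at a middle node. For an arc $e$ leaving $\nu$, define its *anchor* $\bar x_e=(1,0,0,p_\nu)$. Unique factorization gives two facts.

- The anchors of different arcs are nonparallel, except that the two arcs leaving a test share an anchor.
- The vectors $\tau_e\circ\bar x_e$ are pairwise nonparallel. Their last-to-first coordinate ratios are $q^2q'/\alpha_0$ and $qq'^2/\alpha_0$.

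Let $Q_e$ be the compact set of vectors $(1,x_1,x_2,p_\nu)$ with $0\le x_1,x_2\le\xi$. If $e$ leaves a test of counter $i$, we further require $x_i=\xi$ on the zero branch and $x_i\le\xi/3$ on the positive branch. For fixed $\xi$,

$$\sup\{\operatorname{dist}(x/x_0,Q_e):x\text{ current at }e\}\longrightarrow0\quad\text{as }\epsilon\to0.\tag{2}$$

The supremum includes all inputs and all times.

#### B.1.2 The dictionary

A *frame* is an ordered orthonormal basis of $\mathbb R^4$, written as the columns of a matrix. Each arc receives two frames, $U_e=(u_{e,l})$ and $W_e=(w_{e,l})$. Put $\Sigma_e=\operatorname{diag}\sigma(\epsilon\tau_e)$ and $\Omega_e=\operatorname{diag}\chi(\epsilon\tau_e)$. The eight *atoms* of $e$ are

$$a_{e,l}=(\Omega_eu_{e,l},\,-\Sigma_eu_{e,l}),\qquad a_{e,4+l}=(0,\,w_{e,l}),\qquad l=1,\dots,4 .$$

Each group of four is orthonormal in $\mathbb R^8$. The atoms are rational when the frames are.

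Let $y^{(0)}=(x,0)$ and $y^{(l)}=(I-a_{e,l}a_{e,l}^\top)y^{(l-1)}$. Whatever the frames,

$$y^{(4)}=(\Sigma_e^2x,\ \Sigma_e\Omega_ex),\qquad y^{(8)}=(M_ex,\ 0).\tag{3}$$

Moreover, the product of the eight projections maps all of $\mathbb R^8$ into $\mathbb R^4\times\{0\}$.

We use the freedom in the frames to control the greedy rule. Call a unit vector in $\mathbb R^4\times\mathbb R^4$ *balanced* if both halves have norm at most $0.9$.

**Lemma 2.** *There are rational frames and a rational $\xi>0$ such that, for every sufficiently small $\epsilon>0$, there is $g_0>0$ with the following property. If $x$ is current at $e$ and $1\le l\le8$, then*

$$\langle a_{e,l},y^{(l-1)}\rangle\ge|\langle a,y^{(l-1)}\rangle|+g_0x_0$$

*whenever $a$ is balanced or $a=a_{e',l'}$ with $(e',l')\ne(e,l)$.*

*Proof.* **Passing to the limit.** Normalize $x_0=1$. Let $P_{e,l}$ and $P'_{e,l}$ project onto the spans of vectors $l,\dots,4$ of $U_e$ and $W_e$, respectively. As $\epsilon\to0$, the atoms tend to $(u_{e,l},0)$ and $(0,w_{e,l})$. For $1\le l\le4$, uniformly over bounded $x$,

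$$y^{(l-1)}\to(P_{e,l}x,\,0),\qquad\frac{y^{(l+3)}}{2\epsilon}\to\big(0,\,P'_{e,l}(\tau_e\circ x)\big).$$

By (2) and compactness, it suffices to arrange two families of strict inequalities for all $x\in Q_e$. The first is, with $y=P_{e,l}x$,

$$\langle u_{e,l},y\rangle>0.9\|y\|,\qquad\langle u_{e,l},y\rangle>|\langle u_{e',l'},y\rangle|\quad\text{for }(e',l')\ne(e,l).\tag{4}$$

The second is the same, with $w$ in place of $u$ and $y=P'_{e,l}(\tau_e\circ x)$.

**Separated frames.** Choose real frames $\bar U_e$ with first vector $\bar x_e/\|\bar x_e\|$. For the two arcs $e,e'$ leaving a test of counter $i$, impose $\bar U_{e'}=H_0\bar U_e$. Here $H_0$ changes the sign of coordinate $i$, so it fixes the anchor.

We can make all frame vectors pairwise nonparallel, except for the two first vectors at each test. Indeed, vectors $2,3,4$ can be rotated freely in the three-dimensional space $\bar x_e^\perp$. A generic choice, made one node at a time, avoids all anchors and all earlier vectors. At a test, let $t_l$ be coordinate $i$ of $\bar u_{e,l}$. Then $t_2^2+t_3^2+t_4^2=1$, and generically all three terms are nonzero. In that case, for $l,l'\ge2$,
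$$|\langle H_0\bar u_{e,l},\bar u_{e,l'}\rangle|=|\mathbb 1_{l=l'}-2t_lt_{l'}|<1 .$$

**Tilting.** Choose orthogonal matrices $O_\kappa$ that tend to $I$ as $\kappa\downarrow0$, with first row proportional to $(1,\kappa,\kappa^2,\kappa^3)$. Set $U_e=\bar U_eO_\kappa$. The coordinates of $\bar x_e$ in this frame are a positive multiple of $(1,\kappa,\kappa^2,\kappa^3)$. So the direction of $P_{e,l}\bar x_e$ tends to $\bar u_{e,l}$.

For small $\kappa$, (4) therefore holds at $x=\bar x_e$, except for the comparison between the two first vectors at a test. The same construction with the vectors $\tau_e\circ\bar x_e$ gives frames $W_e$ satisfying the second family at $x=\bar x_e$, with no exceptions.

These finitely many strict inequalities survive small perturbations. Rational orthogonal matrices are dense, by the Cayley transform. We may therefore make all frames rational while keeping $U_{e'}=H_0U_e$ at tests, and make coordinate $i$ of $u_{e,1}$ nonzero there. After exchanging the two frames if necessary, this coordinate is positive for the zero branch $e$.

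**Tests.** At each test put $h=\mathbf e_i-(\xi/2)\mathbf e_0$, and replace $U_{e'}$ by $(I-2hh^\top/\|h\|^2)U_e$. As $\xi\to0$, this reflection tends to $H_0$ and every $Q_e$ shrinks to its anchor. For small rational $\xi$, the inequalities already obtained thus hold throughout the sets $Q_e$, and $\langle u_{e,1},h\rangle>0$.

On $Q_e\cup Q_{e'}$, both first vectors have positive inner product with $x$, and

$$\langle u_{e,1},x\rangle-\langle u_{e',1},x\rangle=\frac{2\langle u_{e,1},h\rangle}{\|h\|^2}\Big(x_i-\frac\xi2\Big).$$

This is positive on $Q_e$ and negative on $Q_{e'}$, which supplies the missing comparisons. ∎

#### B.1.3 Stability

Let $\theta$ and $\Theta$ be the smallest and largest diagonal entries among all the $M_e$, and let $\Lambda=\Theta/\theta$. As $\epsilon\to0$, we have $\Theta\to0$ while $\Lambda$ stays bounded. Fix a rational $\epsilon$ so small that Lemma 2 holds, every $\Omega_e$ is invertible, the distances in (2) are at most $1$, and

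$$\Theta\le\tfrac1{100},\qquad\Lambda^2\Theta^{1/6}\le\tfrac12.\tag{5}$$

The dictionary is now fixed. Below, $C$ denotes constants depending only on this construction. In particular, they do not depend on the input $c$ or on time.

Given $c$, find a rational unit vector $x^c$ encoding the initial configuration. A search finds one, since rational points are dense on the sphere and the encodings contain an open cone. Note that $x_0^c\ge1/C$.

The *ideal run* starts at $y_0^*=(x^c,0)$. It uses in order the eight atoms of each arc traversed by the machine. Call these atoms $a_0^*,a_1^*,\dots$, and set $y_{t+1}^*=(I-a_t^*a_t^{*\top})y_t^*$. If $\mathcal M$ halts, the ideal run ends at the end of the tail. We consider only times $t$ at which $a_t^*$ is defined.

Write $m=m(t)=\lfloor t/8\rfloor$, with the convention $m(-1)=0$. Let $B_m$ be the product of the first $m$ arc matrices, and let $\pi_m$ be its $(0,0)$ entry. By (3), $y_{8m}^*=(B_mx^c,0)$. Since $x/x_0$ is bounded over current vectors,

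$$\pi_m\le\Theta^m,\qquad\|y_t^*\|\le C\pi_m,\qquad\|B_m\|_{\rm op}\le\pi_m\min\Big\{\Lambda^m,\frac C{\min_ix_i^c}\Big\}.\tag{6}$$

The margin in Lemma 2 at time $t$ is at least $3g\pi_m$, for a constant $g>0$ independent of $c$.

A *perturbed run* is a sequence of matrices
$$Y_0=y_0^*v^\top+E_{-1},\qquad Y_{j+1}=(I-aa^\top)Y_j+E_j,$$
where $v$ is a fixed unit vector. At each step, $a$ has the largest score against $Y_j$ among the atoms, their negatives, and possibly some balanced vectors. Call time $t$ *good* if $\|Y_t-y_t^*v^\top\|\le g\pi_m$.

**Lemma 3.** *At a good time $t$, the perturbed run selects $\pm a_t^*$, with score at least $2g\pi_m$, and $\|Y_t\|\le C\Theta^m$. If all times before $t$ are good, then*

$$\|Y_t-y_t^*v^\top\|\le\|B_m\|_{\rm op}\sum_{j=-1}^{t-1}\theta^{-m(j)-2}\|E_j\| .$$

*Proof.* At a good time, each score is within $g\pi_m$ of its ideal value. The first statement follows from the margin and (6).

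For the second, the two runs have used the same projections. Their difference is thus the sum of the errors $E_j$, each multiplied by the projections at times $j+1,\dots,t-1$. Number the traversed arcs from $0$, and put $l=m(j)$.

If $m\ge l+2$, this product contains the complete arcs $l+1,\dots,m-1$. The first of them maps into $\mathbb R^4\times\{0\}$, where the others act as $B_mB_{l+2}^{-1}$. Projections have norm at most $1$, so the product has operator norm at most $\|B_m\|_{\rm op}\theta^{-l-2}$. If $m\le l+1$, this bound still holds, because it is at least $1$. ∎

### B.2 Main Proof

We now prove Theorem 2.

**The data.** We first find a rational orthonormal basis $z_1,\dots,z_7$ of $(y_0^*)^\perp$ consisting of balanced vectors. Take orthonormal bases $f_1,f_2,f_3$ of $(x^c)^\perp\times\{0\}$ and $f'_1,\dots,f'_4$ of $\{0\}\times\mathbb R^4$. Use the four vectors $(f_i\pm f_i')/\sqrt2$ for $i=1,2$. Add an orthonormal basis of $\operatorname{span}(f_3,f_3',f_4')$ whose members each have inner product $1/\sqrt3$ with $f_3$. All halves then have norm at most $\sqrt{2/3}<0.9$.

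A rational orthogonal map takes the rational unit vector $y_0^*$ to a coordinate vector. Hence rational orthonormal bases of $(y_0^*)^\perp$ are dense among all its orthonormal bases, and a search finds a balanced one.

Also let $z_0=(\frac35,0,0,0,\frac45,0,0,0)$. It is balanced, and $\langle z_0,y_0^*\rangle\ge1/C$.

For $i\ge1$ we have $\langle z_0,z_i\rangle^2\le1-\langle z_0,y_0^*\rangle^2$. Every atom $a$ satisfies $|\langle a,z_i\rangle|\le0.9(1+\sqrt\Theta)\le0.99$. So there is a constant $g_1>0$, independent of $c$, such that
$$\langle a,z_i\rangle^2\le1-g_1$$
whenever $a$ is an atom or one of the other $z_l$. Fix an integer $N\ge3/g_1$.

Let $J$ be the number of atoms. Let $L\ge J$ be a large integer, which will depend on $\delta$ but not on $c$. The columns of $A=A_c$ are:

- each atom and its negative, once each;
- $z_0$ and $-z_0$, each $L$ times;
- $z_i$ and $-z_i$, each $(8-i)NL$ times, for $i=1,\dots,7$.

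These are rational unit vectors summing to zero. Their number $n=2J+2L(1+28N)$ is independent of $c$ and at most $CL$. Moreover,

$$\frac{AA^\top}{2L}=N\sum_{i=1}^7(8-i)z_iz_i^\top+\Gamma,\qquad z_0z_0^\top\preceq\Gamma\preceq2I .$$

Let $\beta>n$, and put $\hat\beta=\beta/\sqrt n>\sqrt n$. Lemma 1 applies. We analyze the iteration with the tolerance and the row count ignored, since the actual run is an initial segment of it.

**The first seven iterations.** For $1\le i\le7$, consider the residual $(I-\sum_{1\le l<i}z_lz_l^\top)A/\sqrt{2L}$. Against it, $z_i$ has squared score at least $N(8-i)$. Any column $a\ne\pm z_i$ has squared score at most

$$N(7-i)+N\langle a,z_i\rangle^2+2\le N(8-i)-1 .$$

All these scores are at most $C$, so $\pm z_i$ wins by at least $1/C$.

By (1), each iteration adds an error of at most $C/\hat\beta$ to $R_t/\sqrt{2L}$, and projections do not enlarge earlier errors. For large $L$, the first seven iterations therefore select $\pm z_1,\dots,\pm z_7$ in order, and
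$$\|R_7-y_0^*y_0^{*\top}A\|\le C\sqrt L/\hat\beta .$$

Put $\omega=\|A^\top y_0^*\|$. The bound $\Gamma\succeq z_0z_0^\top$ gives $L/C\le\omega^2\le n$. Thus $Y_t=R_{t+7}/\omega$ is a perturbed run with $v=A^\top y_0^*/\omega$ and

$$\|E_{-1}\|\le C/\hat\beta,\qquad\|E_j\|\le2\|Y_j\|/\hat\beta\quad(j\ge0).$$

If all times before $t$ are good, then $\|E_j\|\le C\Theta^{m(j)}/\hat\beta$ for $j<t$. Lemma 3 and (6) give

$$\frac{\|Y_t-y_t^*v^\top\|}{\pi_m}\le\frac{C(m+1)\Lambda^{2m}}{\hat\beta}.\tag{7}$$

**Every executed iteration follows the machine.** Suppose that all times before $t$ are good and that iteration $t+7$ passes the tolerance test. Residual norms do not increase, so Lemma 3 at time $t-1$ gives $\|Y_t\|\le C\Theta^m$. This bound also holds for $t=0$. By Lemma 1 and $n<\hat\beta^2$,

$$\delta\le2G_{t+7}\le2(\beta+2\sqrt n)\,\omega\|Y_t\|\le C\hat\beta^3\Theta^m.\tag{8}$$

Hence $\hat\beta^{-1/2}\le C\delta^{-1/6}\Theta^{m/6}$. We also have $\hat\beta^{-1/2}\le n^{-1/4}$. Multiplying these bounds and using (5), the right side of (7) is at most

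$$C(m+1)2^{-m}\delta^{-1/6}n^{-1/4}\le C\delta^{-1/6}n^{-1/4}.$$

Fix $L$ so large that this is at most $g$. Then $t$ is good. By induction, for every $c$ and every $\beta>n$, FWSR follows the ideal run until one of the two ends.

**Part (b).** Outside the tail there are $2T$ arcs, whose atoms account for $32T$ columns. With the first seven selections, at most $32T+7<k$ rows can be nonzero before the tail is entered. A successful run must therefore enter the tail, so $\mathcal M$ halts, say after $H$ transitions.

Each transition takes $16$ iterations, so $k^\dagger\ge16H$. At the first tail atom we have $m=2H$, and (8) gives $H=O(\log\beta)$.

**Part (a).** If $\mathcal M$ halts, the ideal run is finite. For large $\beta$, induction using (7) shows that all its times are good. The scores selected at these times, and in the first seven iterations, have a positive lower bound independent of $\beta$. Since $G_t\ge(\beta-\sqrt{8n})s_t$, none of these iterations triggers the tolerance when $\beta$ is large.

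The tail selects at least $k$ different columns, each exactly once. Since $0<\gamma_t<1$, each of their rows becomes nonzero and stays nonzero. So FWSR succeeds.

Parts (a) and (b) give undecidability. By (b), a computable bound on the radius or the number of iterations needed would give a computable bound on the halting time of $\mathcal M$, which is impossible. ∎

### B.3 Proof of Theorem 3

Let $\mathcal P$ be the convex hull of the atoms and their negatives. These are unit vectors, so they are all vertices. The eight atoms of any arc span $\mathbb R^8$, so $0$ is an interior point. Let $p$ be the negative of the first atom of the first tail arc.

By Lemma 2, matching pursuit started at $y_0^*$ follows the ideal run. It selects $\pm p$ exactly when $\mathcal M$ halts on $c$.

For Frank-Wolfe at a point $y\ne0$, the selected vertex $a$ minimizes $\langle a,y\rangle$. It therefore has the largest score, $s=-\langle a,y\rangle$. The step size is
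$$\frac{\|y\|^2+s}{\|y\|^2+2s+1}\in(0,1).$$
So the next iterate is $y$ with its component along $a-y$ removed. As in Lemma 1, it differs from $(I-aa^\top)y$ by at most $\|y\|^2$.

Start at $y_0=\zeta y_0^*$ with $\zeta>0$. Then $Y_t=y_t/\zeta$ is a perturbed run with $v=1$, $E_{-1}=0$ and $\|E_j\|\le\zeta\|Y_j\|^2$. If all times before $t$ are good, Lemma 3 and (6) give

$$\frac{\|Y_t-y_t^*\|}{\pi_m}\le\frac{C\zeta}{\min_ix_i^c}\sum_{l\ge0}\Big(\frac{\Theta^2}\theta\Big)^l\le\frac{C\zeta}{\min_ix_i^c},$$

because $\Theta^2/\theta=\Lambda\Theta\le1/2$.

Take $\zeta=\min_ix_i^c/C'$, where $C'$ is a large integer independent of $c$. Then $y_0$ is a computable rational point of $\mathcal P$, and by induction every time is good. At a good time $\langle a_t^*,y_t\rangle>0$, so Frank-Wolfe selects $-a_t^*$. It therefore selects $p$ if and only if $\mathcal M$ halts on $c$. ∎
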